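# What Nested Barycentric Coordinates Cannot Separate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested barycentric coordinate system of Gottlieb, Kaufman, Kontorovich, Nivasch and Pele is an explicit feature map whose linear classifiers approximate convex bodies in volume. We ask whether they can separate a convex body from its surroundings with no error at all, given a margin, arbitrary split points and any number of features. In the plane they can. In $\mathbb R^3$, two concentric spheres can be separated if the ratio of their radii exceeds $\sqrt7/2$, and cannot if it is smaller. In $\mathbb R^d$ the threshold is $d/(2\sqrt2-1)+O(1)$. For every centrally symmetric convex body the threshold is at least $(d-1)/3$. The cube attains this bound in infinitely many dimensions, and asymptotically in all.

## 1 Introduction

A standard first test of a non-linear feature map is a pair of concentric spheres with opposite labels. No hyperplane separates them, while the quadratic feature map separates them however close their radii are.

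Gottlieb et al. (2020) proposed a piecewise linear feature map, the *nested barycentric coordinate system* (NBCS). It splits a simplex repeatedly at interior points, and represents a data point by its barycentric coordinates in the smallest simplex containing it. They proved that a convex body $P$ is contained in a decision region $\tilde P$ for which $\tilde P\setminus P$ has arbitrarily small volume. This guarantee allows $\tilde P$ to have thin spikes reaching far from $P$. Can the spikes be removed by choosing the split points well? In particular, can an NBCS separate two concentric spheres?

**Our contribution.** We show that the spikes are unavoidable in high dimension, and we determine their length. Let $\rho(K)$ be the infimum of the ratios $R>1$ for which some NBCS classifier separates the boundary of a convex body $K$ from the boundary of $RK$. There is no restriction on the split points, their number, or the weights. For the Euclidean unit ball $B^d$ we prove (Theorem 2)

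$$\rho(B^2)=1,\qquad \rho(B^3)=\frac{\sqrt7}{2},\qquad \rho(B^d)=\frac{d}{2\sqrt2-1}+O(1).$$

A single circumscribed simplex already gives the ratio $d$. So in high dimension, an unlimited number of features improves on it by a factor of only $2\sqrt2-1\approx1.83$.

The obstruction also applies to polytopes. Every origin-symmetric convex body has $\rho(K)\ge(d-1)/3$, and this is sharp (Theorem 1). For example, the cube has $\rho=1$ in dimension 4, $\rho=3$ in dimension 10, and $\rho=7$ in dimension 22.

### 1.1 Related Work

**Nested barycentric systems.** The 2020 paper was followed by conference and journal versions (Gottlieb et al., 2021, 2024), which also treat regression. We know of no earlier lower bound on the margin that these systems require. Our results concern worst-case error, and are consistent with approximation in volume.

**Stacked polytopes.** The closest earlier work is that of Shephard (1974), who showed that stacked polytopes cannot approximate a ball when $d\ge3$. Adiprasito and Padrol (2013, Lemma S.4) extended this to convex polytopes that are connected sums of pieces with at most $k$ facets. Such a polytope has Hausdorff distance at least $2^{-2k-4}$ from the unit ball. We take from these papers the idea of examining the piece that contains the origin. Our pieces have up to $d+2$ facets, for which their gap is exponentially small in $d$. We obtain a gap that is linear in $d$, with the sharp constant, for regions that need not be convex.

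**Polytopes with few facets.** Gluskin and Litvak (2008) study the asymmetry of polytopes with few vertices. Böröczky and Wintsche (2003) determine the best covering of the sphere in $\mathbb R^d$ by $d+2$ equal caps, which is given by two orthogonal simplices. Results of this kind do not apply directly, because our piece need not contain $K$: the body may protrude through its facets. The cap estimate in Lemma 5 is a weighted form of the argument of Rankin (1955). The weights in Lemma 6 are the coordinates of Wachspress and Warren (see Warren, 1996).

## 2 Nested systems and separation

We first define the separation ratio and show that several versions of it agree (Section 2.1). We then give the tool behind our lower bounds (Section 2.2) and the construction behind the matching upper bounds (Section 2.3). Throughout, $d\ge2$, and $K\subset\mathbb R^d$ is a convex body with the origin in its interior.

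### 2.1 The separation ratio

A *nested system* starts from a $d$-simplex $S$, its *root*, and is refined by finitely many splits. A split chooses an interior point of a current simplex and joins it to the facets, producing $d+1$ *children*. Every simplex that appears during this process is a *cell*, and the unsplit cells are *leaves*.

An assignment of weights to the vertices defines a continuous function $f$ on $S$ that is affine on each leaf. We call $f$ a *nested function*. These are exactly the functions $w\cdot\phi_t(x)$ of Gottlieb et al., whose decision region is $\{f\ge0\}$.

For a cell $T$, let $f_T$ be the affine function on $\mathbb R^d$ that agrees with $f$ at the vertices of $T$. We use two elementary facts.

- **(F1)** $f=f_T$ on $\partial T$, because every facet of a cell is a facet of a leaf.
- **(F2)** The region $\{f\ge0\}$ lies in the convex hull of the vertices of nonnegative weight and the zeros of $f$ on edges whose endpoints have opposite signs. This is checked one leaf at a time.

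**Definition 1.** A nested function $f$ *separates $K$ at ratio* $R>1$ if $RK\subseteq S$, $f>0$ on $\partial K$, and $f<0$ on $\partial(RK)$. It does so *strongly* if moreover $f>0$ on $K$ and $f<0$ on $S\setminus\operatorname{int}(RK)$. The *separation ratio* $\rho(K)$ is the infimum of the ratios at which $K$ can be separated.

By compactness, both properties survive small perturbations of the weights. Clearly $\rho(K)$ is unchanged by scaling $K$.

**Lemma 1.** *If $K$ can be separated at ratio $R$, then it can be strongly separated at ratio $R$.*

*Proof.* We may assume that no weight is zero. Let $\Omega=\operatorname{int}(RK)\setminus K$, and partition $S$ into

$$Z=\Omega\cap\{f=0\},\qquad U=K\cup(\Omega\cap\{f>0\}),\qquad V=(S\setminus\operatorname{int}(RK))\cup(\Omega\cap\{f<0\}).$$

The signs of $f$ on the two boundaries imply that $U$ and $V$ are open in $S$. Define $f'$ by giving each vertex $v\in U$ the weight $|f(v)|$, and each vertex $v\in V$ the weight $-|f(v)|$. It suffices to show that $f'>0$ on $U$ and $f'<0$ on $V$.

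A leaf that misses $Z$ lies in $U$ or in $V$, by connectedness, so $f'$ has the required sign on it. Suppose that a leaf $T$ meets $Z$. The convex set $T\cap\{f=0\}$ misses $\partial\Omega$, so it lies in $Z$. The convex set $T\cap\{f>0\}$ misses $Z$ and has points arbitrarily close to a point of $Z$. Such points lie in $U$, so the whole set does. Likewise $T\cap\{f<0\}\subseteq V$. Hence $f'=f$ on $T$, with the required signs. ∎

Gottlieb et al. use a regular root. The next lemma, proved in Appendix A, shows that this makes no difference.

**Lemma 2.** *Let $f$ be a nested function whose root contains $K$. Suppose that $f>0$ on $K$ and $\{f\ge0\}\subset\operatorname{int}(RK)$. Then some nested function with a regular root strongly separates $K$ at ratio $R$.*

Since we may add a small positive constant to $f$, the two lemmas give a second description of the separation ratio:

$$\rho(K)=\inf\{R:\ K\subseteq\{f\ge0\}\subseteq RK\text{ for some nested function } f\}.$$

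Thus $\rho(K)$ also measures how far a decision region containing $K$ must extend.

### 2.2 The central piece

We now isolate a single split at which the label of the origin changes.

**Lemma 3.** *Suppose that $K$ can be separated at ratio $R$. Then there are a simplex $T=\operatorname{conv}(q_1,\dots,q_{d+1})$, a point $q_0\in\operatorname{int}T$, and nonzero numbers $w_0,\dots,w_{d+1}$ such that the points $(q_k,w_k)$ span a simplex $\Sigma\subset\mathbb R^{d+1}$ of full dimension, with the following properties. Let $\alpha_0(x),\dots,\alpha_{d+1}(x)$ be the barycentric coordinates of $(x,0)$ with respect to $\Sigma$, and let*

$$Q=\{x\in\mathbb R^d:\ \alpha_k(x)\ge0\text{ for all }k\}.$$

*(a) All $\alpha_k(0)$ are positive, and $Q\subset RK$.*

*(b) At each point of $Q\cap K$, at most one $\alpha_k$ vanishes.*

*(c) $K\cap\{x:\alpha_0(x)=\alpha_0(0)\}\subseteq T$.*

*Proof.* Take a strongly separating $f$. After a perturbation, no weight is zero and $f_C(0)\neq0$ for every cell $C$. Follow a sequence of cells containing the origin from the root to a leaf. The value $f_C(0)$ starts negative and ends positive. So there are a cell $T$ and a child $T'\ni0$ with $f_T(0)<0<f_{T'}(0)$.

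Let $q_0$ be the split point of $T$, and let $w_k=f(q_k)$. As $f_T\ne f_{T'}$, the simplex $\Sigma$ has full dimension. It contains $(0,f_T(0))$ and $(0,f_{T'}(0))$, and hence $(0,0)$. Its facet hyperplanes are the graphs of $f_C$, where $C$ is $T$ or a child of $T$. None passes through $(0,0)$, so all $\alpha_k(0)>0$.

Any $d$ of the points $q_k$ span a facet of $T$ or of a child. By (F1), if two of the $\alpha_k$ vanish at $x\in Q$, then $f(x)=0$, and so $x\in RK\setminus K$. This proves (b). It also applies to every vertex of the polytope $Q$, which completes (a).

Finally, $\alpha_0$ is a nonzero multiple of $f_T$. Therefore $f_T<0$ on the convex set in (c). This set misses $\partial T$, because $f_T=f>0$ on $\partial T\cap K$. As it contains the point $0\in T$, it lies in $T$. ∎

### 2.3 A product construction

Write $\mathbb R^d=\mathbb R^m\times\mathbb R^b$ with $b\ge2$. The construction takes one ingredient from each factor.

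In $\mathbb R^m$, take a nested system with at least one split and a distinguished root vertex $n$, in which only cells having $n$ as a vertex are split. Each split produces one child without the vertex $n$. We call these children *blocks*, and denote their union by $G$. Give every vertex $P\ne n$ a *height* $g(P)>0$, and extend $g$ affinely over each block. We also allow $m=0$, with a single block consisting of one point.

In $\mathbb R^b$, start with a simplex $\Delta=\operatorname{conv}(c_0,\dots,c_b)$ having the origin in its interior. For $k=b+1,b+2,\dots$, choose a current facet, with vertex index set $\sigma$, and a point

$$c_k=\sum_{j\in\sigma}\omega_jc_j,\qquad \omega_j>0,\quad \sum_{j\in\sigma}\omega_j>1.$$

Attach the pyramid with apex $c_k$ to that facet, replacing the facet by $b$ new ones. A star-shaped body $W$ obtained after finitely many steps is *stacked over* $\Delta$.

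**Lemma 4.** *Suppose that every $(y,z)\in K$ satisfies one of the following:*

*(i) $y\in\operatorname{int}G$ and $z\in\operatorname{int}(g(y)\Delta)$;*

*(ii) $y$ is interior to a block and $z\in\operatorname{int}(g(y)W)$.*

*Suppose also that $(P,g(P)c_j)\in RK$ for all vertices $P\neq n$ and all $j$. Then $\rho(K)\le R$.*

*Proof.* We build a nested function in two phases, using a parameter $L\to\infty$. Its positive vertices are the points $\hat P=(P,0)$ for $P\ne n$, with weights $g(P)$. Its negative vertices have the form $N_j=(n_j,L_jc_j)$, with weights $-L_j$. For a block $E$ and a facet $\sigma$, write $E*\sigma$ for the convex hull of $E\times\{0\}$ and $\{N_j:j\in\sigma\}$.

*First phase.* For $j\le b$, put $n_j=n$ and $L_j=L$. Lift each cell having $n$ as a vertex to a $d$-simplex, replacing $n$ by $N_0,\dots,N_b$ and each other vertex $P$ by $\hat P$. The point $(n,0)$ is in the relative interior of $\operatorname{conv}(N_0,\dots,N_b)$. Hence a split at $P$ lifts to a split at $\hat P$. Its children are the lifts of the children with vertex $n$, together with the cells $E*\sigma$, where $E$ is the new block and $\sigma$ is a facet of $\Delta$. Perform all the lifted splits. (If $m=0$, split $\operatorname{conv}(N_0,\dots,N_b)$ at the origin.)

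*Second phase.* Treat each block $E$ separately. For $k>b$, let $n_k$ be the centroid of $E$, and put $L_k=L^{1/k}$. When $c_k$ is attached to the facet $\sigma$, split $E*\sigma$ at $N_k$. The children include $E*\sigma'$ for each new facet $\sigma'$.

To justify this, consider a point $(y,z)$ with $z=\sum_{j\in\sigma}\zeta_jc_j$ and $\zeta_j\ge0$. Put

$$\beta_j=\frac{\zeta_j}{L_j},\qquad \beta=\sum_j\beta_j,\qquad y'=\frac{y-\sum_j\beta_jn_j}{1-\beta}.$$

Then $(y,z)=(1-\beta)(y',0)+\sum_j\beta_jN_j$. If $\beta<1$ and $y'\in E$, the point lies in $E*\sigma$, and

$$f_{E*\sigma}(y,z)=(1-\beta)g(y')-\sum_j\zeta_j. \tag{1}$$

For the point $N_k$, the numbers $\beta_j=\omega_jL_k/L_j$ are positive and tend to zero, so $y'$ tends to the centroid of $E$. For large $L$, therefore, $N_k$ is interior to $E*\sigma$. By (1), the value there before the split is $O(1)-L_k\sum_j\omega_j<-L_k$. Thus the splits of the second phase are valid, and they never decrease the function.

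On $K$ we have $\beta\to0$ and $y'\to y$ uniformly. Near a point satisfying (i), apply (1) after the first phase. Here $y'$ does not depend on the block and lies in $G$, while $\sum_j\zeta_j$ is the gauge of $z$ with respect to $\Delta$. Near a point satisfying (ii), apply (1) after the second phase, where $\sum_j\zeta_j$ is the gauge with respect to $W$. In either case, $f$ is defined and positive on a fixed neighborhood of the point for all large $L$. By compactness, $f>0$ on $K$ for large $L$.

The zero of $f$ on an edge $\hat PN_j$ is

$$\frac{L_j\hat P+g(P)N_j}{L_j+g(P)},$$

which tends to $(P,g(P)c_j)\in RK$. Also $\hat P\in RK$, since $0\in\Delta$. For any $R'>R$, (F2) gives $\{f\ge0\}\subset\operatorname{int}(R'K)$ when $L$ is large. Now apply Lemma 2. ∎

One choice of $W$ will be used repeatedly. Let $b\ge3$, let $\Delta$ have centroid $0$ and barycentric coordinates $t_0,\dots,t_b$, and set

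$$\Delta^+=\{z:\ t_i(z)+t_j(z)\ge0\text{ for all }i\ne j\}.$$

The part of $\Delta^+$ where $t_j\le0$ is the pyramid over the $j$th facet with apex $-2c_j/(b-1)$. Hence $\Delta^+$ is stacked over $\Delta$, and

$$\Delta^+=\operatorname{conv}\Big\{c_j,\ -\frac{2c_j}{b-1}:0\le j\le b\Big\}. \tag{2}$$

**Corollary 1.** *If $\Gamma\subset\mathbb R^m$ is an $m$-simplex and $K\subseteq\Gamma\times\Delta^+\subseteq RK$, then $\rho(K)\le R$.*

*Proof.* Write $\Gamma=\operatorname{conv}(P_0,\dots,P_m)$, and choose $n$ so that $P_0$ is the centroid of $n,P_1,\dots,P_m$. One split then produces the block $\Gamma$. Apply Lemma 4 with $g\equiv1$ to $K/\lambda$, and let $\lambda\downarrow1$. ∎

## 3 Separating a convex body

In this section we show that the separation ratio of a symmetric body is always linear in the dimension, and we find the smallest possible constant.

**Theorem 1.**

1. *If $d=2$, then $\rho(K)=1$ for every $K$.*
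2. *If $-K\subseteq sK$, then $\rho(K)\ge (d-1)/(3s)$. If $K=-K$, then $(d-1)/3\le\rho(K)\le2d-1$.*
3. *For every $d\ge4$, some symmetric polytope has $\rho\le d/3$. If $d\equiv1\pmod 3$, it has $\rho=(d-1)/3$.*
4. *The cube $[-1,1]^d$ has $\rho=(1/3+o(1))d$. It has $\rho=(d-1)/3$ whenever $d\ge4$ and a Hadamard matrix of order $(d+2)/3$ exists.*

*Proof.* **(1)** Given $R>1$, choose a convex polygon $W$ with $K\subset\operatorname{int}W\subset RK$ and no two vertices collinear with the origin. Three of its vertices span a triangle with the origin in its interior. Adding the others in any order shows that $W$ is stacked over this triangle. Apply Lemma 4 with $m=0$ and $g=1$.

**(2)** Suppose that $K$ is separated at ratio $R$, and apply Lemma 3. Put $r=sR$ and $Y_k=\alpha_k/\alpha_k(0)$, and consider the polytope

$$C=\{x:\ 0\le Y_k(x)\le r+1\text{ for }k=0,\dots,d+1\}\subseteq Q.$$

If $x\in C$, then $-x/r\in K$, and

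$$Y_k(-x/r)=\frac{r+1-Y_k(x)}{r}\ge0.$$

So $-x/r\in Q\cap K$. By Lemma 3(b), at most one $Y_k(x)$ equals $r+1$.

At a vertex of $C$, at least $d$ of the $Y_k$ equal $0$ or $r+1$. At least $d-1$ of them therefore vanish, and at most three are nonzero. Thus $\sum_kY_k\le3(r+1)$ at every vertex, and hence throughout $C$. At the origin this reads $d+2\le3(r+1)$, which is the lower bound.

For the upper bound, take a simplex $\operatorname{conv}(v_0,\dots,v_d)\subseteq K$ of maximum volume. Its barycentric coordinates satisfy $t_j\le1$ on $K$. These inequalities define a simplex with vertices $\sum_{i\ne j}v_i-(d-1)v_j$, which lie in $(2d-1)K$ when $K=-K$. Apply Lemma 2 to the constant function $1$ on this simplex.

**(3)** Let $a=\lfloor d/3\rfloor$ and $b=d-a$. Take simplices $\Gamma\subset\mathbb R^a$ and $\Delta\subset\mathbb R^b$ with centroid $0$, and put $\Pi=\Gamma\times\Delta^+$. We have $-\Gamma\subseteq a\Gamma$, and (2) gives $-\Delta^+\subseteq\frac{b-1}2\Delta^+$. So $K=\Pi\cap(-\Pi)$ satisfies $K\subseteq \Pi\subseteq RK$ with

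$$R=\max\{a,(b-1)/2\}\le d/3.$$

If $d\equiv1\pmod3$, then $R=(d-1)/3$. Apply Corollary 1 and part (2).

**(4)** A normalized Hadamard matrix of order $k+1$ gives vectors $\eta_0,\dots,\eta_k\in\{\pm1\}^k$ with sum zero and $\eta_i\cdot\eta_j=-1$ for $i\ne j$. The simplex $\Delta=\operatorname{conv}(r\eta_0,\dots,r\eta_k)$ has barycentric coordinates

$$t_j(z)=\frac{1+\eta_j\cdot z/r}{k+1}.$$

For $r=k$, it lies between $[-1,1]^k$ and $[-r,r]^k$. For $k\ge3$ and $r=(k-1)/2$, the same holds for $\Delta^+$, by (2) and the identity $\|\eta_i+\eta_j\|_1=k-1$.

If $d=3a+1$ and $a+1$ is a Hadamard order, then so is $2a+2$. Corollary 1, with factors of dimensions $a$ and $2a+1$, gives $\rho\le a$.

For general $d$, let $r(a)$ be the least $r$ for which some simplex lies between $[-1,1]^a$ and $[-r,r]^a$, with $r(0)=0$. Take optimal simplices $\Gamma',\Gamma''$ in dimensions $a',a''$, with ratios $r',r''$, and put $r=r'+r''+2$. The simplex

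$$\operatorname{conv}\Big(\tfrac r{r'}\Gamma'\times\{0\}\times\{r''+1\},\ \ \{0\}\times\tfrac r{r''}\Gamma''\times\{-r'-1\}\Big)$$

lies between the cubes of radii $1$ and $r$ in dimension $a'+a''+1$. (A factor of dimension zero is omitted.) Hence $r(a'+a''+1)\le r(a')+r(a'')+2$. Since $r(2^i-1)\le2^i-1$, the binary expansion of $a+1$ gives $r(a)\le a+\log_2(a+1)$.

The numbers $2^i12^j$ are Hadamard orders, and the ratio of consecutive ones tends to $1$. Choose such an order $b+1=(2/3+o(1))d$, and put $a=d-b$. Corollary 1 gives $\rho\le\max\{r(a),(b-1)/2\}\le(1/3+o(1))d$. Part (2) supplies the lower bounds. ∎

## 4 Separating concentric spheres

We now turn to the Euclidean unit ball $B=B^d$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $d\ge3$,*

$$\max\Big\{\frac{\sqrt7}2,\ \frac{d-4}{2\sqrt2-1}\Big\}\ \le\ \rho(B^d)\ \le\ \frac d{2\sqrt2-1}+C.$$

*Moreover, $\rho(B^3)=\sqrt7/2$.*

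### 4.1 The linear lower bound

Suppose that $B$ is separated at ratio $R$, and use the notation of Lemma 3. We need two lemmas. The first says that $Q$ contains an ellipsoid that is close, in trace, to a ball of radius $1/\sqrt2$.

**Lemma 5.** *For every linear subspace $V\subseteq\mathbb R^d$ there is a matrix $M$ of operator norm at most $1$, vanishing on $V^\perp$, such that*

$$\operatorname{tr}M\ge\dim V-2,\qquad \|M\nabla\alpha_k\|\le\sqrt2\,\alpha_k(0)\quad\text{for all }k.$$

*Proof.* Call $k$ *active* if $\alpha_k$ vanishes somewhere in $Q\cap B$. For active $k$, the whole disc $B\cap\{\alpha_k=0\}$ lies in $Q$. Otherwise a segment in this disc would leave $Q$ at a point violating Lemma 3(b).

The caps $B\cap\{\alpha_k\le0\}$, for active $k$, are pairwise disjoint. Indeed, the segment from $0$ to a point in two caps would meet both discs. By Lemma 3(b) it would do so at distinct points, and the farther point would lie outside $Q$.

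Also, a point of $B$ belongs to $Q$ as soon as it satisfies the active inequalities. To see this, consider where the segment from $0$ to that point would leave $Q$.

Write the active caps as $B\cap\{u_k\cdot x\ge h_k\}$, with $\|u_k\|=1$ and $0<h_k\le1$, and put $s_k=\sqrt{1-h_k^2}$. Disjointness gives

$$u_k\cdot u_l\le h_kh_l-s_ks_l\qquad(k\ne l).$$

Call a cap *large* if $h_k<1/\sqrt2$. For the large caps put $x_k=1-h_k/s_k\in(0,1)$, and let $X=\sum x_k$ and $Y=\sum x_k^2$. Then

$$0\le\Big\|\sum\frac{x_k}{s_k}u_k\Big\|^2\le(X-Y)^2-X^2+2Y=Y(Y-2X+2).$$

Hence $X\le2X-Y\le2$. The numbers $\delta_k=1-\sqrt2h_k$ are at most $x_k$, so their sum over the large caps is at most $2$.

Start with $M$ equal to the orthogonal projection onto $V$. For each large cap in turn, if $Mu_k\neq0$, replace $M$ by

$$(I-\delta_kee^{\mathsf T})M,\qquad\text{where } e=Mu_k/\|Mu_k\|.$$

This step increases no length $\|Mx\|$, lowers the trace by at most $\delta_k$, and achieves $\|Mu_k\|\le\sqrt2h_k$.

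At the end, this last inequality holds for every active $k$. So $M^{\mathsf T}B/\sqrt2$ lies in $B$ and satisfies the active inequalities, and therefore lies in $Q$. This inclusion gives the stated bound for all $k$. ∎

Let $\mathcal I=\{k:w_k>0\}$ and $\mathcal J=\{k:w_k<0\}$. The second lemma uses the inclusion $Q\subset RB$.

**Lemma 6.** *Let $\mu_k\ge0$ and $a_k\in\mathbb R^d$ satisfy*

$$\|a_k\|\le\mu_k,\qquad \sum_kw_k\mu_k=0,\qquad \sum_{i\in\mathcal I}w_ia_i=\sum_{j\in\mathcal J}w_ja_j=0.$$

*Then $\sum_kq_k\cdot a_k\le\sqrt2R\sum_k\mu_k$. If the $a_k$ vanish on $\mathcal I$ or on $\mathcal J$, the factor $\sqrt2$ may be dropped.*

*Proof.* Assume $\mu\ne0$, and let $D=\sum_{\mathcal I}|w_i|\mu_i=\sum_{\mathcal J}|w_j|\mu_j>0$. Write $a_k=\mu_ke_k$, where $\|e_k\|\le1$ and $e_k=0$ whenever $a_k=0$. For $i\in\mathcal I$ and $j\in\mathcal J$, put

$$v_{ij}=\frac{|w_j|q_i+|w_i|q_j}{|w_i|+|w_j|}\in Q,\qquad \pi_{ij}=\frac{(|w_i|+|w_j|)\mu_i\mu_j}{D}.$$

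Expanding the sums and using the hypotheses gives

$$\sum\pi_{ij}=\sum_k\mu_k,\qquad \sum\pi_{ij}\,v_{ij}\cdot(e_i+e_j)=\sum_kq_k\cdot a_k,\qquad \sum\pi_{ij}\,e_i\cdot e_j=0.$$

Since $\|v_{ij}\|\le R$, the Cauchy–Schwarz inequality yields

$$\sum_kq_k\cdot a_k\le R\Big(\sum\pi_{ij}\Big)^{1/2}\Big(\sum\pi_{ij}\big(\|e_i\|^2+\|e_j\|^2\big)\Big)^{1/2}.$$

Both claims follow. ∎

We can now prove the linear lower bound. By the definition of the $\alpha_k$,

$$\sum_k\alpha_k(x)=1,\qquad\sum_k\alpha_k(x)q_k=x,\qquad\sum_k\alpha_k(x)w_k=0. \tag{3}$$

Let $V$ be the orthogonal complement of the two vectors $\nabla\alpha_0$ and $\sum_{\mathcal I}w_i\nabla\alpha_i$. Take $M$ from Lemma 5, and put $\xi_k=M\nabla\alpha_k$ and $\gamma_k=\|\xi_k\|$. Then $\xi_0=0$ and $\gamma_k\le\sqrt2\alpha_k(0)$. Differentiating (3) gives

$$\sum_{\mathcal I}w_i\xi_i=\sum_{\mathcal J}w_j\xi_j=0,\qquad\sum_kq_k\cdot\xi_k=\operatorname{tr}M\ge d-4. \tag{4}$$

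The cell $T$ supplies one more inequality. Its barycentric coordinates are $t_k=\alpha_k+t_k(q_0)\alpha_0$ for $k\ge1$, so $M\nabla t_k=\xi_k$. By Lemma 3(c), $M^{\mathsf T}B\subseteq B\cap V\subseteq T$. Hence $\gamma_k\le t_k(0)$ for $k\ge1$, and

$$\sum_k\gamma_k\le1. \tag{5}$$

Exchanging the roles of $\mathcal I$ and $\mathcal J$ if necessary, choose $\kappa\in[0,1]$ with $\sum_{\mathcal I}|w_i|\gamma_i=\kappa\sum_{\mathcal J}|w_j|\gamma_j$. Define

$$(\mu_k,a_k)=\begin{cases}(\gamma_k,\xi_k),&k\in\mathcal I,\\(\kappa\gamma_k,\kappa\xi_k),&k\in\mathcal J,\end{cases}\qquad\quad(\mu_k',a_k')=\big(\sqrt2\alpha_k(0)-\mu_k,\ \xi_k-a_k\big).$$

Both families satisfy the hypotheses of Lemma 6, by (3), (4) and the inequality $\|a_k'\|=\gamma_k-\mu_k\le\mu_k'$. Moreover, $a'$ vanishes on $\mathcal I$. By (5), the sum $\bar\mu=\sum\mu_k$ is at most $1$, and $\sum\mu_k'=\sqrt2-\bar\mu$. Therefore

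$$d-4\le\sqrt2R\bar\mu+R(\sqrt2-\bar\mu)\le(2\sqrt2-1)R.$$

### 4.2 The matching upper bound

By Theorem 1(2) we may assume $d\ge12$. Set

$$a=\Big\lfloor\frac d{4-\sqrt2}\Big\rfloor,\quad b=d-1-a,\quad H=\sqrt d,\quad\lambda=\Big(1-\frac3d\Big)^{-1/2},\quad\theta=1-\frac1{\sqrt2}.$$

We apply Lemma 4 with $m=a+1$, writing $y=(u,h)\in\mathbb R^a\times\mathbb R$.

Let $\Delta\subset\mathbb R^b$ be a regular simplex with center $0$ and inradius $1$, and let $W=\Delta^+$. By (2), $W$ lies in the ball of radius $b$. It contains the ball of radius $\sqrt2$, because the sum of two distinct unit facet normals of $\Delta$ has norm less than $\sqrt2$.

**The blocks.** Let $\Gamma\subset\mathbb R^a$ also be regular, with center $0$ and inradius $1$. Denote its outer unit normals by $\nu_0,\dots,\nu_a$. Its vertices are $-a\nu_i$, and its facet $F_i$ has center $\nu_i$ and inradius $\sqrt{(a+1)/(a-1)}>1$. Put

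$$P_i=(-\lambda a\nu_i,\ \theta H),\qquad P_*=(0,\ -H/\sqrt2),\qquad P_i'=(\nu_i,\ -H/\sqrt2).$$

Take the root $\operatorname{conv}(P_0,\dots,P_a,n)$, with $n$ far down the $h$-axis, and split it at $P_*$. Then, for each $i$, split the child omitting $P_i$ at $P_i'$. This point is interior to that child when $n$ is low enough. Indeed, it is a proper convex combination of the centroid $(\lambda\nu_i,\theta H)$ of $\{P_l:l\ne i\}$ and a fixed point of the axis below $P_*$.

Let $E=\operatorname{conv}(P_0,\dots,P_a,P_*)$ be the first block. For $|h|\le1$, put

$$\tau=\theta-\frac hH\in(0,1),\qquad r=\lambda(1-\tau)=\lambda\Big(\frac1{\sqrt2}+\frac hH\Big).$$

At level $h$, the section of $E$ is $r\Gamma$, and the sections of the other blocks are $rF_i+[0,\tau]\nu_i$. Together they contain every $u$ with

$$\|u\|<\min\{\sqrt2r,\ r+\tau\}. \tag{6}$$

To see this, suppose that such a $u$ is outside $r\Gamma$. Then $r<\nu_i\cdot u<r+\tau$ for some $i$, and the component of $u$ orthogonal to $\nu_i$ has norm less than $r$.

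**The heights.** Let $g_0=1/(3-\sqrt2)$ and $g_1=\sqrt2g_0$. Give the points $P_i$ height $\lambda g_0$, and give $P_*$ and the points $P_i'$ height $\lambda g_1$. Since $(1-\theta)g_0+\theta g_1=1/\sqrt2$, the height at level $h$ is

$$g=\lambda\Big(\frac1{\sqrt2}-(g_1-g_0)\frac hH\Big),\qquad\text{where }0<g_1-g_0<1.$$

**Covering the ball.** Let $(u,h,z)\in B$ and $s=\sqrt{1-h^2}$. By Cauchy–Schwarz,

$$\frac s\lambda+\frac{\sqrt2|h|}H\le\Big(1-\frac3d+\frac2d\Big)^{1/2}<1.$$

It follows that both $r$ and $g$ exceed $s/\sqrt2$.

If $\|u\|<r$, then $y\in\operatorname{int}E$ and $\|z\|\le s<\sqrt2g$. So condition (ii) of Lemma 4 holds.

If $\|u\|\ge r$, then $\|z\|^2\le s^2-r^2<g^2$. Also (6) holds, since $\|u\|\le s<\sqrt2r$ and $r+\tau>1$. As (6) is an open condition on $(u,h)$, we get $y\in\operatorname{int}G$. So condition (i) holds.

**The radius.** We have $g_0b=a+O(1)$ and $\lambda^2=1+O(1/d)$. Every point $(P,g(P)c_j)$ therefore has squared norm at most

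$$\lambda^2\max\{a^2+g_0^2b^2,\ 1+g_1^2b^2\}+H^2=2a^2+O(d).$$

Lemma 4 gives $\rho(B^d)\le\sqrt2a+O(1)=d/(2\sqrt2-1)+O(1)$.

### 4.3 The constant $\sqrt7/2$

**Lower bound.** Suppose that $d\ge3$ and that $B$ is separated at a ratio $R<\sqrt7/2$. Intersect the polytope $Q$ of Lemma 3 with a three-dimensional linear subspace orthogonal to $\nabla\alpha_k$ for all $k\ge5$. The result has at most five facets and has the origin in its interior. Combinatorially it is a tetrahedron, a quadrilateral pyramid or a triangular prism. In particular, at most three of its facets are quadrilaterals, and the rest are triangles.

Its edges lie in $RB$ and miss $B$, by Lemma 3. Each edge therefore subtends at the origin an angle of at most $2\arccos(1/R)<\ell$, where $\ell=\arccos(1/7)$. Radial projection thus tiles the unit sphere by convex polygons whose sides are shorter than $\ell$.

We use the isoperimetric theorem for spherical polygons (Fejes Tóth, 1964): among convex spherical $k$-gons of a given perimeter less than $2\pi$, the regular one has the largest area. This area is strictly increasing in the perimeter. Let $A_3<A_4$ be the areas of the regular spherical triangle and quadrilateral with side $\ell$, and note that $4\ell<2\pi$. Our tiling gives $4\pi<2A_3+3A_4$.

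On the other hand, the right triangular prism with all edges of length $\sqrt3$ has circumradius $\sqrt7/2$, and each of its edges subtends the angle $\ell$. Projecting it gives $2A_3+3A_4=4\pi$, a contradiction.

**Upper bound for $d=3$.** Fix $\lambda>1$, and apply Lemma 4 to $B/\lambda$ with $m=1$ and $b=2$. Let $\Delta$ be an equilateral triangle inscribed in the unit circle, so that its inradius is $1/2$. Let $W$ be a regular polygon whose vertices include those of $\Delta$, and whose inradius exceeds $1/\lambda$.

Take $n=-2$, and split the interval $[n,2/\sqrt3]$ successively at $\sqrt3/2$, $-\sqrt3/2$ and $-2/\sqrt3$. Assign the heights $g(\pm\sqrt3/2)=1$ and $g(\pm2/\sqrt3)=1/2$.

A point $(y,z)\in B/\lambda$ with $|y|<\sqrt3/2$ satisfies (ii). Every other point of $B/\lambda$ satisfies (i), because

$$\|z\|<\sqrt{1-y^2}\le2-\sqrt3|y|\le g(y)/2.$$

The points $(P,g(P)c_j)$ have squared norm $7/4$ or $19/12$. Hence $\rho(B^3)\le\lambda\sqrt7/2$. Letting $\lambda\downarrow1$ completes the proof of Theorem 2. ∎

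## 5 Discussion and future work

Nested barycentric systems approximate convex bodies in volume, but they need a margin linear in $d$ to separate a symmetric body without error. The cause is (F1): a facet, once created, is never refined. If splits on lower-dimensional faces are allowed, one can produce the classical iterated barycentric subdivision. Its mesh tends to zero, so the obstruction disappears.

We leave open the exact value of $\rho(B^d)$ for $d\ge4$, and a description of the bodies with $\rho(K)=1$. It would also be interesting to find the hardest symmetric body. By our results, its ratio lies between $(d-4)/(2\sqrt2-1)$ and $2d-1$.

## A Enlarging the root

Here we prove Lemma 2. We first show that every $d$-simplex $T$ is a cell of a nested system whose root is regular and contains a prescribed bounded set.

Let $S_0$ be a regular simplex with center $0$ and vertices $e_0,\dots,e_d$. Call a linear map $A$ *admissible* if $AS_0$ is a cell of some nested system with root $S_0$. Products of admissible maps are admissible.

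Given numbers $(s_{ij})_{i\ne j}$, start from $S_0$. For $i=0,\dots,d$ in turn, replace the current vertex $v_i$ by

$$v_i+\sum_{j\ne i}s_{ij}(v_j-v_i).$$

When all $s_{ij}$ are small and positive, each replacement passes from a cell to a child. The map from $(s_{ij})$ to the final list of vertices has an invertible differential at $0$. By the inverse function theorem, the list $((1-\eta)e_i)_i$ is obtained with $s_{ij}=\eta/(d+1)+O(\eta^2)$. These numbers are positive for small $\eta>0$. So, for such an $\eta$, every linear map near $(1-\eta)I$ is admissible.

The group of matrices with positive determinant is connected, so each of its elements is a product of matrices from any given neighborhood of $I$. Hence each has an admissible positive multiple. Since $T$ is a translate of $AS_0$ for some $A$ in this group, $T$ is a cell under a regular root. That root is in turn a cell under its own dilate by $1/(1-\eta)$ about its center. Repeating this dilation makes the root contain the prescribed set.

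Now let $T$ be the root of $f$. Place $T$ as a leaf under a regular root $S\supseteq RK$, and refine it by the system of $f$. Keep the weights of $f$, and give every new vertex the weight $-\Lambda$. The function is unchanged on $T$. As $\Lambda\to\infty$, the zero on an edge from a positive vertex to a new vertex tends to the positive vertex, which lies in $\operatorname{int}(RK)$. By (F2), for large $\Lambda$ the decision region is still contained in $\operatorname{int}(RK)$. ∎
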